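\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate,fullpage}

\newcommand{\RR}{\mathbb R}
\newcommand{\FF}{\mathbb F}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\ZZ}{\mathcal Z}
\newcommand{\ee}{\mathbf e}
\newcommand{\xih}{\hat{\bm\xi}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\std}{st}
\DeclareMathOperator{\diag}{diag}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{defi}{Definition}

\title{Exact Copositive Reformulations of Two-Stage Distributionally Robust Linear Programs over Wasserstein Balls: A Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two-stage distributionally robust linear programs over Euclidean 2-Wasserstein balls are known to be equivalent to copositive programs of polynomial size if they have complete recourse. Without complete recourse, the known program can have an infinite gap. We remove this assumption and determine the Wasserstein balls for which exact reformulations exist. If the transport cost is piecewise linear-quadratic, the problem is equivalent to a single explicit copositive program of polynomial size, even in the presence of induced constraints and unbounded supports. For every other order and norm, in dimension at least nine, some instance with complete recourse has no reformulation of any finite size by copositive, completely positive and semidefinite constraints. In particular, $r$-Wasserstein balls based on the $p$-norm always admit an exact reformulation if and only if $r=p=2$, or $r\in\{1,2,\infty\}$ and $p\in\{1,\infty\}$.
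\end{abstract}

\section{Introduction}

A two-stage decision problem asks for a here-and-now decision, which is fixed before a random vector is observed, and for a wait-and-see decision, which may react to the observation. If the distribution is known only through samples, one can hedge against all distributions within a prescribed Wasserstein distance of the empirical one \cite{GK,MEK}. The resulting problem is infinite-dimensional and NP-hard. An exact conic reformulation confines this difficulty to one standard cone, to which general approximation methods apply.

Hanasusanto and Kuhn \cite[Theorem~5]{HK} found such a reformulation for the 2-Wasserstein distance induced by the Euclidean norm. Their copositive program is exact for problems with complete and sufficiently expensive recourse. Without complete recourse it gives an upper bound, which can be $+\infty$ when the true value is $0$ \cite[Example~1]{HK}. A perturbed program then gives lower bounds, which converge if the here-and-now decisions range over a compact set. This leaves open whether one finite program can be exact without complete recourse, and which other orders and norms can be treated. We answer both questions.
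\begin{enumerate}[(i)]
\item Complete recourse is unnecessary. We construct one copositive program of polynomial size that is exact at every here-and-now decision. It requires no compactness, no rationality of the data and no large constants (Theorem~\ref{thm:exact}).
\item The construction applies to every order and norm whose transport cost is piecewise linear-quadratic. It also covers two-stage robust problems with unbounded polyhedral uncertainty sets (Corollary~\ref{cor:robust}).
\item No further order or norm can be treated once there are nine uncertain parameters. This remains true under complete recourse, for programs of arbitrary size, and if completely positive constraints are allowed as well (Theorem~\ref{thm:main}). For example, the Euclidean 1-Wasserstein ball is excluded, and so is every ball of order $r\notin\{1,2,\infty\}$.
\item Fixed recourse is indispensable. One uncertain entry in the recourse matrix can rule out an exact reformulation, whatever the order and the norm (Corollary~\ref{cor:random}).
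\end{enumerate}

Apart from \cite{HK}, the closest positive result is due to Xu and Burer \cite{XB}, who treat robust problems with right-hand side uncertainty, a compact uncertainty set and relatively complete recourse. Both papers build on Burer's completely positive representation of quadratic programs \cite{Burer}. Its copositive dual has no gap if the feasible set is bounded or the objective is convex, but it can have one otherwise \cite{CDX}. Work on other Wasserstein balls has produced tractable special cases for $r=\infty$ \cite{Xie}, decomposition methods for $r=1$ \cite{BFK} and moment relaxations for even $r$ \cite{ZZ}. Decision rule approximations are available for random recourse \cite{FH}.

Our negative result follows the work of Scheiderer \cite{Sch} and of Bodirsky, Kummer and Thom \cite{BKT} on convex sets without semidefinite representations. From \cite{BKT} we take the use of Hahn series, the infinitesimal rescaling of variables, and bases with distinct leading exponents. Their obstruction, the Horn form, is itself copositive and thus cannot exclude copositive representations. We use a cubic polynomial instead, together with a limit argument adapted to the copositive cone.

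Section~\ref{sec:problem} states the problem, Section~\ref{sec:exact} constructs the reformulation, and Section~\ref{sec:limits} proves the converse.

\paragraph{Notation:} We write $[n]=\{1,\dots,n\}$, and $\ee$ and $\mathbb I$ for the all-ones vector and the identity matrix. A matrix $\bm M$ in the space $\mathbb S^n$ of symmetric matrices is copositive if $\bm z^\top\bm M\bm z\ge0$ for all $\bm z\ge\bm0$. These matrices form the cone $\mathcal C$. Its dual $\mathcal C^*$ consists of the completely positive matrices, that is, the finite sums of matrices $\bm z\bm z^\top$ with $\bm z\ge\bm0$. The row vector $\bm M_{l:}$ is the $l$-th row of $\bm M$. Quadratic polynomials have degree at most two and are identified with their coefficient vectors.

\section{Problem Formulation}\label{sec:problem}

The model is that of \cite{HK}. For an arbitrary set $\mathcal X\subseteq\RR^{N_1}$ we consider
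\begin{equation}\label{eq:DRO}
\inf_{\bm x\in\mathcal X}\ \bm c^\top\bm x+\ZZ(\bm x),\qquad\text{where}\qquad \ZZ(\bm x)=\sup_{\PP\in\mathcal B}\ \EE_\PP[Z(\bm x,\tilde{\bm\xi})].
\end{equation}
An expectation is $+\infty$ whenever that of the positive part is. The recourse problem and its dual are
\begin{align*}
Z(\bm x,\bm\xi)&=\inf\{(\bm Q\bm\xi+\bm q)^\top\bm y:\bm y\in\RR^{N_2},\ \bm T(\bm x)\bm\xi+\bm h(\bm x)\le\bm W\bm y\},\\
Z_{\rm d}(\bm x,\bm\xi)&=\sup\{(\bm T(\bm x)\bm\xi+\bm h(\bm x))^\top\bm p:\bm p\in\RR^M_+,\ \bm W^\top\bm p=\bm Q\bm\xi+\bm q\},
\end{align*}
with $\bm T$ and $\bm h$ affine. The support $\Xi\subseteq\RR^K$ is a polyhedron given by $J$ inequalities, and it contains the samples $\xih_1,\dots,\xih_I$.

\begin{defi}[Recourse Conditions]
The recourse is complete if $\bm W\bm y>\bm0$ for some $\bm y$. It is sufficiently expensive if the dual recourse problem is feasible for all $\bm\xi\in\Xi$.
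\end{defi}

We impose neither condition. We assume only that the dual recourse problem is feasible at the samples, so that $Z(\bm x,\xih_i)>-\infty$.

\begin{defi}[Wasserstein Ball]
Fix a norm $\|\cdot\|$ on $\RR^K$, an order $r\in[1,\infty]$ and a radius $\epsilon>0$. For $r<\infty$, the transport cost is $\kappa(\bm\delta)=\|\bm\delta\|^r$ and the budget is $\beta=\epsilon^r$. For $r=\infty$, we set $\kappa(\bm\delta)=0$ if $\|\bm\delta\|\le\epsilon$ and $\kappa(\bm\delta)=\infty$ otherwise, and $\beta=0$. The ball $\mathcal B$ consists of the mixtures $\frac1I\sum_i\PP_i$ of distributions $\PP_i$ on $\Xi$ with $\frac1I\sum_i\EE_{\PP_i}[\kappa(\tilde{\bm\xi}-\xih_i)]\le\beta$.
\end{defi}

This is the usual $r$-Wasserstein ball around the empirical distribution, as one sees by conditioning a transport plan on the samples. Let $\Xi_i=\{\bm\xi\in\Xi:\kappa(\bm\xi-\xih_i)<\infty\}$. The next result is a version of a known duality theorem \cite{GK,HK,MEK}. The appendix proves it for our possibly infinite recourse function.

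\begin{thm}\label{thm:dual}
For every $\bm x\in\RR^{N_1}$, the value $\ZZ(\bm x)$ is the infimum of $\beta\lambda+\frac1I\sum_is_i$ over all $\lambda\ge0$ and $\bm s\in\RR^I$ with
\begin{equation}\label{eq:semi}
Z(\bm x,\bm\xi)\le s_i+\lambda\kappa(\bm\xi-\xih_i)\qquad\forall i\in[I]\ \ \forall\bm\xi\in\Xi_i.
\end{equation}
The infimum is attained if $\ZZ(\bm x)<\infty$.
\end{thm}

\begin{defi}[Piecewise Linear-Quadratic Cost]
The cost $\kappa$ is piecewise linear-quadratic if the set where it is finite is a union of finitely many polyhedra, on each of which $\kappa$ is a quadratic polynomial.
\end{defi}

Every such cost has a description
\begin{equation}\label{eq:description}
\kappa(\bm\delta)=\min_{l\in[L]}\ \inf_{\bm u}\{g_l(\bm\delta,\bm u):(\bm\delta,\bm u)\in\mathcal U_l\}
\end{equation}
with quadratic polynomials $g_l$ and polyhedra $\mathcal U_l$. Let $D$ bound the dimension of $\bm u$ and the number of inequalities defining each $\mathcal U_l$. The optional variables $\bm u$ serve to keep the description short. For the 1-norm and $r\in\{1,2\}$, we minimize $(\ee^\top\bm u)^r$ subject to $-\bm u\le\bm\delta\le\bm u$. For $r=\infty$ we minimize $0$ and add the constraint $\ee^\top\bm u\le\epsilon$. The $\infty$-norm is treated likewise with a scalar $u$, and the Euclidean norm with $r=2$ needs no $\bm u$. In these seven cases $L=1$ and $D=\mathcal O(K)$.

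\begin{defi}[Conic Reformulation]
A set is conic representable if it equals $\{\bm x:\exists\bm y\text{ with }\bm M(\bm x,\bm y)\in\mathcal C,\ \bm M'(\bm x,\bm y)\in\mathcal C^*\}$ for affine maps $\bm M$ and $\bm M'$ of any finite sizes. We say that $\ZZ$ has a conic reformulation if there is a conic representable set $\mathcal E$ with $\ZZ(\bm x)=\inf\{v:(\bm x,v)\in\mathcal E\}$ for all $\bm x$.
\end{defi}

This is the sense in which \cite[Theorems~4 and~5]{HK} are exact: one conic description serves all choices of $\bm c$ and $\mathcal X$. Several constraints can be merged into block diagonal matrices, so linear constraints are included. So are semidefinite constraints, because $\bm M$ is positive semidefinite if and only if $\left[\begin{smallmatrix}\bm M&-\bm M\\-\bm M&\bm M\end{smallmatrix}\right]\in\mathcal C$.

\section{Copositive Programming Reformulation without Complete Recourse}\label{sec:exact}

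\subsection{A Copositive Description of Non-Negativity on a Polyhedral Cone}

Let $\mathcal K=\{\bm z\in\RR^n_+:\bm A\bm z=\bm0\}$, where $\bm A$ has independent rows. A quadratic form that is non-negative on $\mathcal K$ need not become copositive when a multiple of $\|\bm A\bm z\|_2^2$ is added. It may vanish at a point of $\mathcal K$ and decrease linearly as one leaves $\mathcal K$, as $z_1^2-z_2^2$ does on $\{z_1=z_2\}$ \cite{CDX}. We cancel the linear term by a Newton step back to $\mathcal K$. The inverse basis matrices needed for this step become additional coordinates.

We use Hoffman's bound \cite{Hof}: the distance of a point from the solution set of a feasible linear system is at most a constant, depending only on the system, times the largest constraint violation.

\begin{lem}\label{lem:lift}
With polynomially many arithmetic operations one can compute from $\bm A$ an integer $N=\mathcal O(n^4)$, a linear map $\mathcal L:\mathbb S^n\to\mathbb S^N$ and a copositive matrix $\bm R\in\mathbb S^N$ such that, for all $\bm M\in\mathbb S^n$,
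\[
\bm z^\top\bm M\bm z\ge0\quad\forall\bm z\in\mathcal K\qquad\Longleftrightarrow\qquad\exists\rho\ge0:\ \mathcal L(\bm M)+\rho\bm R\in\mathcal C.
\]
\end{lem}

\begin{proof}
\emph{Construction.} Obtain $\bm B\in\RR^{m\times n}$ by appending the row $\ee^\top$ to $\bm A$, and let $\bm b=(0,\dots,0,1)^\top$. For each $k\in[n]$ introduce variables $v_k\in\RR_+$ and $\bm z^k,\bm u^k\in\RR^n_+$, and matrices $\bm V^k\in\RR^{n\times n}$ and $\bm Y^{k0},\dots,\bm Y^{kn}\in\RR^{n\times m}$. Write each matrix entry as a difference of two non-negative variables, and call their sum the \emph{mass} of the entry. Let $\bm w\in\RR^N_+$ collect all non-negative variables.

Set $\bm z=(z_1,\dots,z_n)^\top=\sum_k\bm z^k$. Let $z_0$ be $\ee^\top\bm z$ plus the total mass of all $\bm Y^{kl}$ with $l\ge1$. For $k\in[n]$ and $l=0,\dots,n$, consider the homogeneous linear equations
\begin{equation}\label{eq:lin}
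\bm B\bm z^k=v_k\bm b,\qquad \bm B\bm Y^{kl}=z_l\mathbb I,\qquad \bm Y^{k0}\bm B+\bm V^k=z_0\mathbb I,\qquad \bm Y^{k0}\bm b=\bm u^k,
\end{equation}
which we abbreviate as $\bm E\bm w=\bm0$. For $k,j\in[n]$, let $\alpha_{kj}$ be $z^k_j$ plus the total mass of the $j$-th rows of $\bm Y^{k0},\dots,\bm Y^{kn}$, and let $\gamma_{kj}$ be the total mass of the $j$-th column of $\bm V^k$. With $\bm\eta^k=\bm B\bm z^k-v_k\bm b$, define $\bm R$ and $\mathcal L(\bm M)$ as the matrices of the quadratic forms
\[
R(\bm w)=\|\bm E\bm w\|_2^2+\sum_{k,j\in[n]}\alpha_{kj}\gamma_{kj},\qquad
\Phi(\bm w)=\bm z^\top\bm M\bm z-2\sum_{k,l\in[n]}\bm M_{l:}\bm Y^{kl}\bm\eta^k .
\]
The matrix $\bm R$ is copositive because $\alpha_{kj}$ and $\gamma_{kj}$ are sums of coordinates of $\bm w$.

\emph{Implication $\Leftarrow$.} Let $\bm0\ne\bm z\in\mathcal K$. Then $\ee^\top$ is not in the row space of $\bm A$, so $\bm B$ has full row rank. By Carath\'eodory's theorem, $\bm z=\sum_{k\in[n]}v_k\bm g^k$ with $v_k\ge0$ and vertices $\bm g^k$ of $\{\bm g\ge\bm0:\bm B\bm g=\bm b\}$. Choose a basis $\mathcal J_k\subseteq[n]$ for $\bm g^k$. Let $\bm G^k\in\RR^{n\times m}$ contain the inverse basis matrix in the rows $\mathcal J_k$ and zeros elsewhere, so that $\bm g^k=\bm G^k\bm b$.

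Splitting all matrix entries into their positive and negative parts, set $\bm z^k=v_k\bm g^k$ and $\bm Y^{kl}=z_l\bm G^k$ for $l\ge1$. This determines $z_0$. Then set $\bm Y^{k0}=z_0\bm G^k$, $\bm V^k=z_0(\mathbb I-\bm G^k\bm B)$ and $\bm u^k=z_0\bm g^k$. The equations \eqref{eq:lin} hold, $\gamma_{kj}=0$ for $j\in\mathcal J_k$, and $\alpha_{kj}=0$ for $j\notin\mathcal J_k$. Hence $\bm z^\top\bm M\bm z=\Phi(\bm w)+\rho R(\bm w)\ge0$.

\emph{Implication $\Rightarrow$.} Fix $\bm w\ge\bm0$ and put $d=R(\bm w)^{1/2}$. We must show that $\Phi(\bm w)\ge-\mathcal O(d^2)$, where all implied constants depend only on $\bm A$ and $\bm M$. In each pair $(\alpha_{kj},\gamma_{kj})$ select a smallest member, which is at most $d$. Apply Hoffman's bound to the system consisting of non-negativity, the equations \eqref{eq:lin} and the vanishing of the selected forms. There are finitely many such systems, and $\bm0$ solves each of them. We obtain $\bar{\bm w}\ge\bm0$ with $R(\bar{\bm w})=0$ and $\bm w-\bar{\bm w}=\mathcal O(d)$. Bars will denote values at $\bar{\bm w}$. Note also that $\bm\eta^k=\mathcal O(d)$.

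If $\bar z_0=0$, then $\bm z$ and all $\bm Y^{kl}$ with $l\ge1$ are $\mathcal O(d)$, so $\Phi(\bm w)=\mathcal O(d^2)$. Assume now that $\bar z_0>0$, and put $\bm G^k=\bar{\bm Y}^{k0}/\bar z_0$ and $\mathcal J_k=\{j:\bar\gamma_{kj}=0\}$. For $j\notin\mathcal J_k$ we have $\bar\alpha_{kj}=0$, so $\bar z^k_j$ and the $j$-th rows of all $\bar{\bm Y}^{kl}$ vanish. By \eqref{eq:lin}, we have $\bm B\bm G^k=\mathbb I$, and the columns of $\mathbb I-\bm G^k\bm B$ indexed by $\mathcal J_k$ vanish. Thus $\bm G^k$ is an inverse basis matrix padded with zero rows, and it belongs to a finite set depending only on $\bm A$. Moreover,
\begin{equation}\label{eq:tensor}
\bar{\bm Y}^{kl}=\bm G^k\bm B\bar{\bm Y}^{kl}=\bar z_l\bm G^k\qquad\text{and}\qquad\bm G^k\bm b=\bar{\bm u}^k/\bar z_0\in\mathcal K.
\end{equation}
For $j\notin\mathcal J_k$ we have $z^k_j=\mathcal O(d)$ and $\bar\gamma_{kj}\ge\bar V^k_{jj}=\bar z_0$. Hence $\ee^\top\bm z\le z_0\le\gamma_{kj}+\mathcal O(d)$, and
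\[
(\ee^\top\bm z)\,z^k_j\le\gamma_{kj}\alpha_{kj}+\mathcal O(d^2)=\mathcal O(d^2).
\]
The vector $\bm\nu=\sum_k(\mathbb I-\bm G^k\bm B)\bm z^k$ depends only on these coordinates $z^k_j$. Therefore $\bm\nu=\mathcal O(d)$ and $\bm z^\top\bm M\bm\nu=\mathcal O(d^2)$. Put $\bm\Delta=\sum_k\bm G^k\bm\eta^k=\mathcal O(d)$. The point $\bm z-\bm\Delta-\bm\nu=\sum_kv_k\bm G^k\bm b$ lies in $\mathcal K$, so
\[
0\le(\bm z-\bm\Delta-\bm\nu)^\top\bm M(\bm z-\bm\Delta-\bm\nu)=\bm z^\top\bm M\bm z-2\bm z^\top\bm M\bm\Delta+\mathcal O(d^2).
\]
By \eqref{eq:tensor}, $\bm Y^{kl}=z_l\bm G^k+\mathcal O(d)$. The right-hand side thus equals $\Phi(\bm w)+\mathcal O(d^2)$, as required.
\end{proof}

\subsection{An Exact Reformulation of Problem \eqref{eq:DRO}}

Assume that $\kappa$ has the description \eqref{eq:description}. For every triple $a=(i,l,\sigma)\in[I]\times[L]\times\{0,1\}$, define the polyhedron
\[
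\mathcal P_a=\{(\bm\xi,\bm u,\bm p):\bm\xi\in\Xi,\ (\bm\xi-\xih_i,\bm u)\in\mathcal U_l,\ \bm p\ge\bm0,\ \bm W^\top\bm p=\sigma(\bm Q\bm\xi+\bm q)\}
\]
and the quadratic polynomial
\[
F_a(\bm\xi,\bm u,\bm p)=\sigma\big(s_i+\lambda g_l(\bm\xi-\xih_i,\bm u)\big)-(\bm T(\bm x)\bm\xi+\bm h(\bm x))^\top\bm p.
\]
Let $\mathcal A$ be the set of triples with $\mathcal P_a\ne\emptyset$. After splitting free variables and adding slacks, $\mathcal P_a$ takes the form $\{\bm z\ge\bm0:\bm A_a\bm z=\bm b_a\}$. Let $\mathcal K_a=\{(\bm z,\tau)\ge\bm0:\bm A_a\bm z=\tau\bm b_a\}$, and let $\bm M_a(\bm x,\lambda,\bm s)$ be the matrix of the quadratic form $\tau^2F_a(\bm z/\tau)$. This matrix is affine in $(\bm x,\lambda,\bm s)$. Lemma~\ref{lem:lift}, applied to $\mathcal K_a$ after deleting redundant equations, provides $\mathcal L_a$ and $\bm R_a$.

\begin{thm}[Exact Copositive Reformulation]\label{thm:exact}
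If $\kappa$ is piecewise linear-quadratic, then \eqref{eq:DRO} is equivalent to
\begin{equation}\label{eq:COP}
\begin{array}{ll}
\textnormal{minimize}&\displaystyle\bm c^\top\bm x+\beta\lambda+\frac1I\sum_{i\in[I]}s_i\\
\textnormal{subject to}&\bm x\in\mathcal X,\ \lambda,\rho\in\RR_+,\ \bm s\in\RR^I\\[1mm]
&\mathcal L_a(\bm M_a(\bm x,\lambda,\bm s))+\rho\bm R_a\in\mathcal C\qquad\forall a\in\mathcal A.
\end{array}
\end{equation}
More precisely, for every fixed $\bm x\in\mathcal X$ the optimal value of \eqref{eq:COP} is $\bm c^\top\bm x+\ZZ(\bm x)$, and it is attained if finite. The program has $I+2$ variables besides $\bm x$, and at most $2IL$ copositive constraints of order $\mathcal O((K+M+J+D)^4)$.
\end{thm}

\begin{proof}
Fix $(\bm x,\lambda,\bm s)$ with $\lambda\ge0$. By Farkas' lemma, $F_a\ge0$ on $\mathcal P_a$ for all triples with $\sigma=0$ if and only if the recourse problem is feasible on every $\Xi_i$. Wherever it is feasible, linear programming duality gives $Z=Z_{\rm d}$, the value $-\infty$ included. By \eqref{eq:description}, $F_a\ge0$ on $\mathcal P_a$ for all triples with $\sigma=1$ if and only if \eqref{eq:semi} holds with $Z_{\rm d}$ in place of $Z$. Hence \eqref{eq:semi} is equivalent to $F_a\ge0$ on $\mathcal P_a$ for all $a\in\mathcal A$.

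For $a\in\mathcal A$, the points with $\tau>0$ are dense in $\mathcal K_a$. So $F_a\ge0$ on $\mathcal P_a$ if and only if the form of $\bm M_a$ is non-negative on $\mathcal K_a$. Lemma~\ref{lem:lift} turns this condition into the corresponding constraint of \eqref{eq:COP}. One common $\rho$ suffices because each $\bm R_a$ is copositive. Theorem~\ref{thm:dual} now gives the claim.
\end{proof}

For rational data, \eqref{eq:COP} can be written down in polynomial time, since $\mathcal A$ is found by linear programming.

\begin{coro}[Robust Problems]\label{cor:robust}
For every non-empty polyhedron $\Xi$, and without any recourse assumption, minimizing $\bm c^\top\bm x+\sup_{\bm\xi\in\Xi}Z(\bm x,\bm\xi)$ over $\mathcal X$ is equivalent to a copositive program of polynomial size.
\end{coro}

\begin{proof}
Take $I=L=1$, $g_1=0$, $\mathcal U_1=\RR^K$ and $\beta=0$. The preceding proof shows that the conic constraints of \eqref{eq:COP} can be met if and only if $Z(\bm x,\cdot)\le s_1$ on $\Xi$.
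\end{proof}

\begin{rem}[Size]
The matrices in \eqref{eq:COP} are much larger than those in \cite{HK}, whose order is linear. In the setting of that paper, where $\Xi\subseteq\RR^K_+$ and the recourse is sufficiently expensive, one large matrix suffices if the dual vertices are bounded as in \cite{AD,XB}. By Cramer's rule, these vertices satisfy $\ee^\top\bm p\le\Gamma(1+\ee^\top\bm\xi)$ for some $\Gamma$ depending only on $(\bm W,\bm Q,\bm q)$. Relax all recourse constraints by a common slack $y_0\ge0$ with unit cost $\Gamma(1+\ee^\top\bm\xi)$. This makes the recourse complete, keeps the dual feasible, and preserves all finite values of $Z$. The program of \cite{HK} for the relaxed problem is therefore exact for the original one once a single constraint of \eqref{eq:COP} with $\sigma=0$ is added.
\end{rem}

\section{Limits of Conic Programming Reformulations}\label{sec:limits}

We now show that Theorem~\ref{thm:exact} covers all transport costs that can be covered. Any other cost locally adds a cubic term to the quadratic polynomials generated by the recourse problem, and one such term already prevents a conic representation. In this section $\bm w=(t,\bm z)\in\RR\times\RR^6$.

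\subsection{A Cubic Obstruction}

Call a function on the open orthant $\RR^7_{++}$ \emph{monomially copositive} if it equals $\bm m(\bm w)^\top\bm G\bm m(\bm w)$, where $\bm G\in\mathcal C$ and $\bm m$ is a finite vector of monomials $\bm w^{\bm\alpha}$ with $\bm\alpha\in\mathbb Q^7$. Repeated monomials can be merged. The class is closed under sums and under the coordinatewise inversion $\bm w\mapsto1/\bm w$.

We use two elementary facts about $\bm G\in\mathcal C$. A row with a zero diagonal entry is non-negative. If $\bm m^\top\bm G\bm m=0$ for some $\bm m>\bm0$, then $\bm m$ is an unconstrained local minimizer of the form, so $\bm G\bm m=\bm0$ and $\bm G$ is positive semidefinite.

Put $t_1=1$, $t_2=3$, $A_1(t)=2$ and $A_2(t)=2-2t$. Then
\[
P(t):=t^3-2t^2+t+4=A_k(t)^2+t(t-t_k)^2\qquad\text{for }k=1,2.
\]
With $\zeta_1=z_1+z_2-z_3$ and $\zeta_2=z_4+z_5-z_6$, define
\[
f(\bm w)=P(t)+\sum_{k=1}^2\big(\zeta_k^2-2A_k(t)\zeta_k\big)+2(z_1+z_2+z_3)(z_4+z_5+z_6).
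\]
Note that $f-t^3$ is quadratic. For $\bm w\ge\bm0$, $\zeta=|\zeta_1|+|\zeta_2|$ and $A=\max_k|A_k(t)|$ we have $f\ge P+\zeta^2-2A\zeta\ge P-A^2=\min_kt(t-t_k)^2$. Consequently, on $\RR^7_+$,
\begin{equation}\label{eq:fbound}
f\ge0,\qquad\text{and}\qquad f\ge t^3/2\ \text{ whenever }t\ge11.
\end{equation}

The next proof uses the half Newton polytope argument \cite{Rez} and the divisibility argument for the Horn form that is reproduced in \cite[Example~3.4]{BKT}.

\begin{lem}\label{lem:f}
The polynomial $f$ is not monomially copositive.
\end{lem}

\begin{proof}
Suppose that $f=\bm m^\top\bm G\bm m$ with distinct monomials. All exponents of $f$ lie in $2\Delta$, where $\Delta=\{\bm\alpha\ge\bm0:\frac23\alpha_0+\alpha_1+\dots+\alpha_6\le1\}$ and $\alpha_0$ is the exponent of $t$.

We first arrange that all exponents of $\bm m$ lie in $\Delta$. Write $f=f_1+f_0$, where $f_1$ comes from the principal submatrix on the indices with $G_{jj}>0$. Then $f_0$ has non-negative coefficients. If $\bm\alpha$ is a vertex of the convex hull of the exponents with these indices, then $\bm w^{2\bm\alpha}$ has a positive coefficient in $f_1$, and hence in $f$. So this convex hull lies in $\Delta$. The exponents of $f_0=f-f_1$ therefore lie in $2\Delta$, and each term of $f_0$ is a positive multiple of the square of a monomial with exponent in $\Delta$. This yields a representation of the desired kind, which extends to $\RR^7_+$ by continuity.

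We claim that
\begin{equation}\label{eq:kernel}
\bm m(t_k,\bm0)^\top\bm G\,\bm m(t,\bm0)=A_k(t_k)A_k(t)\qquad\text{for }t>0\text{ and }k=1,2.
\end{equation}
The two cases are proved in the same way, so let $k=1$ and set $z_4=z_5=z_6=0$. Then $f=(\zeta_1-A_1(t))^2+t(t-t_1)^2$, which has a zero with $t,z_1,z_2,z_3>0$. Thus the principal submatrix of $\bm G$ on the remaining monomials is positive semidefinite. Factor it as $\bm F^\top\bm F$, and let $\bm g$ be $\bm F$ times the vector of these monomials. We obtain
\begin{equation}\label{eq:sos}
\|\bm g(t,z_1,z_2,z_3)\|_2^2=P(t)-2A_1(t)\zeta_1+\zeta_1^2.
\end{equation}
Fix $t>0$ and split $\bm g$ into parts that are homogeneous in $(z_1,z_2,z_3)$. Their degrees lie in $[0,1]$. By \eqref{eq:sos}, $\bm g$ is bounded on the cone $\{z_1,z_2,z_3>0:\zeta_1=0\}$, so all parts of positive degree vanish on this cone. Substitute $z_j=y_j^N$, where $N$ is a common denominator of the exponents. Each entry of such a part becomes a form of degree at most $N$ that vanishes at infinitely many points of the irreducible projective curve $y_1^N+y_2^N=y_3^N$. By B\'ezout's theorem it is divisible by $y_1^N+y_2^N-y_3^N$.

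Hence the parts with degrees in $(0,1)$ vanish, and the part of degree $1$ is $\zeta_1\bm b$ for a vector $\bm b$. This vector does not depend on $t$, since exponents in $\Delta$ of degree $1$ in $\bm z$ have $\alpha_0=0$. So $\bm g=\bm g_0(t)+\zeta_1\bm b$, and \eqref{eq:sos} gives $\|\bm b\|_2=1$, $\bm b^\top\bm g_0(t)=-A_1(t)$ and $\|\bm g_0(t)\|_2^2=P(t)$. Since $P(t_1)=A_1(t_1)^2$, the equality case of the Cauchy--Schwarz inequality yields $\bm g_0(t_1)=-A_1(t_1)\bm b$. Therefore $\bm g_0(t_1)^\top\bm g_0(t)=A_1(t_1)A_1(t)$, which is \eqref{eq:kernel}.

As $\bm G$ is symmetric, \eqref{eq:kernel} implies $A_1(1)A_1(3)=A_2(3)A_2(1)$. This reads $4=0$, a contradiction.
\end{proof}

\subsection{A Criterion for Non-Representability}

Choose real numbers $\omega_0=1$ and $\omega_1,\dots,\omega_6>3$ that are linearly independent over $\mathbb Q$, and order $\mathbb Q^7$ by the value of $\sum_j\omega_j\alpha_j$. Let $\FF$ be the field of Hahn series $\sum_{\bm\alpha}a_{\bm\alpha}\bm\theta^{\bm\alpha}$ in $\bm\theta=(\theta_0,\dots,\theta_6)$, with real coefficients and well-ordered support in $\mathbb Q^7$. The leading exponent of a non-zero series is its least exponent, and the corresponding coefficient determines its sign. The field $\FF$ is real closed; see \cite[Section~2]{BKT}. By the Tarski--Seidenberg principle \cite{BCR}, a first-order statement about ordered fields with real parameters holds in $\FF$ if and only if it holds in $\RR$. Membership in $\mathcal C$ is such a statement, and by Carath\'eodory's theorem so is membership in $\mathcal C^*$.

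A series is \emph{finite} if it has no negative exponents in this order. Its \emph{standard part} is then $\std(a)=a_{\bm0}$, and it is \emph{infinitesimal} if $\std(a)=0$. On finite series, $\std$ preserves sums, products and weak inequalities. The elements $\theta_0$ and $\theta_j/\theta_0^3$, $j\in[6]$, are positive and infinitesimal. For real $\bm w>\bm0$, the map
\[
\varphi_{\bm w}\Big(\sum a_{\bm\alpha}\bm\theta^{\bm\alpha}\Big)=\sum a_{\bm\alpha}\bm w^{\bm\alpha}\bm\theta^{\bm\alpha}
\]
is an automorphism of the ordered field $\FF$. It fixes $\RR$, preserves leading exponents and standard parts, and has inverse $\varphi_{1/\bm w}$. We apply it entrywise to vectors and matrices.

\begin{lem}\label{lem:limit}
Let $\bm A$ be a copositive matrix over $\FF$, and let $\bm v\ge\bm0$ be a vector over $\FF$. If $\varphi_{\bm w}(\bm v)^\top\bm A\varphi_{\bm w}(\bm v)$ is finite for all $\bm w\in\RR^7_{++}$, then its standard part is a monomially copositive function of $\bm w$.
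\end{lem}

\begin{proof}
We may assume that $\bm v\ne\bm0$. Series with distinct leading exponents are linearly independent over $\RR$, so only finitely many leading exponents occur in the real span of the entries of $\bm v$. Gaussian elimination thus gives a basis $\bm g=(g_1,\dots,g_d)^\top$ of this span with distinct leading terms $\bm\theta^{\bm\alpha_1},\dots,\bm\theta^{\bm\alpha_d}$. Write $\bm v=\bm E\bm g$ with $\bm E$ real, and put $\bm D=\diag(\bm\theta^{\bm\alpha_j})$ and $\bm G=\bm D\bm E^\top\bm A\bm E\bm D$.

For real $\bm u>\bm0$, each entry of $\bm E\bm D\bm u$ has the sign of the corresponding entry of $\bm v$. Hence $\bm u^\top\bm G\bm u\ge0$. Furthermore, $\bm m_{\bm w}=\bm D^{-1}\varphi_{\bm w}(\bm g)$ is finite with standard part $\bm m(\bm w)=(\bm w^{\bm\alpha_j})_{j\in[d]}$, and
\[
\varphi_{\bm w}(\bm v)^\top\bm A\varphi_{\bm w}(\bm v)=\bm m_{\bm w}^\top\bm G\bm m_{\bm w}.
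\]
If $\bm G$ is finite, then $\std(\bm G)$ is copositive and the claim follows. Otherwise $\gamma=\max_{i,j}|G_{ij}|$ is not finite. Then $\bar{\bm G}=\std(\bm G/\gamma)$ is non-zero and copositive, and the finiteness hypothesis gives $\bm m(\bm w)^\top\bar{\bm G}\bm m(\bm w)=0$ for all $\bm w>\bm0$. As $\bm m(\bm w)>\bm0$, we get $\bar{\bm G}\bm m(\bm w)=\bm0$ for all $\bm w>\bm0$. Distinct monomials are linearly independent, so $\bar{\bm G}=\bm0$, a contradiction.
\end{proof}

Call a function $H$ on a cube $\mathcal W=[0,\eta]^7$, $\eta>0$, \emph{nearly cubic} if there is $C\ge0$ with
\[
|H(t,\bm z)-t^3|\le C(t^4+\ee^\top\bm z)\ \text{ on }\mathcal W\qquad\text{and}\qquad C\eta\le1/2.
\]
A function that is analytic near $\bm0$ and satisfies $H(t,\bm0)=t^3+\mathcal O(t^4)$ is nearly cubic on all small enough cubes.

\begin{prop}\label{prop:sandwich}
If $H$ is nearly cubic on $\mathcal W$, then no conic representable set $\mathcal S$ of quadratic polynomials satisfies
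\[
\{\pi:\pi+H>0\text{ on }\mathcal W\}\subseteq\mathcal S\subseteq\{\pi:\pi+H\ge0\text{ on }\mathcal W\}.
\]
\end{prop}

\begin{proof}
Suppose that $\mathcal S$ is such a set. Homogenize its representation to obtain linear maps $\bm M,\bm M'$ of $\bm X=(\tau,\pi,\bm y)$, and include $\tau\ge0$ as a diagonal block of $\bm M$. Let $\mathcal K=\{\bm X:\bm M(\bm X)\in\mathcal C,\ \bm M'(\bm X)\in\mathcal C^*\}$, so that $\pi\in\mathcal S$ if and only if $(1,\pi,\bm y)\in\mathcal K$ for some $\bm y$. We establish two statements over $\RR$ and then transfer them to $\FF$.

For real $\bm\theta>\bm0$, define the quadratic polynomial
\[
\pi_{\bm\theta}(\bm w)=\theta_0^3f(\bm w/\bm\theta)-t^3+C\ee^\top\bm z+(11^4C+1)\theta_0^4,
\]
where the division is coordinatewise. On $\mathcal W$ we have $\pi_{\bm\theta}+H\ge\theta_0^3f(\bm w/\bm\theta)-Ct^4+(11^4C+1)\theta_0^4$. By \eqref{eq:fbound} this is positive for $t\le11\theta_0$. It is also positive for $t>11\theta_0$, since then $\theta_0^3f(\bm w/\bm\theta)\ge t^3/2\ge Ct^4$. This proves the first statement.
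\begin{enumerate}
\item[(a)] For every $\bm\theta>\bm0$ there is $\bm y$ with $(1,\pi_{\bm\theta},\bm y)\in\mathcal K$.
\end{enumerate}
For $\bm w\in\mathcal W$, the linear functional $\Lambda_{\bm w}(\bm X)=\pi(\bm w)+\tau(t^3+Ct^4+C\ee^\top\bm z)$ is non-negative at the points of $\mathcal K$ with $\tau>0$. These points are dense in $\mathcal K$ by (a). Now $\mathcal K$ is dual to the convex cone of functionals $\tr(\bm B\bm M(\cdot))+\tr(\bm B'\bm M'(\cdot))$ with $\bm B\in\mathcal C^*$ and $\bm B'\in\mathcal C$. By the bipolar theorem, $\Lambda_{\bm w}$ lies in the closure of this cone, which is the second statement.
\begin{enumerate}
\item[(b)] For every $\bm w\in\mathcal W$ and $\gamma>0$ there are $\bm B\in\mathcal C^*$ and $\bm B'\in\mathcal C$ such that all coefficients of $\Lambda_{\bm w}-\tr(\bm B\bm M(\cdot))-\tr(\bm B'\bm M'(\cdot))$ lie in $[-\gamma,\gamma]$.
\end{enumerate}
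Neither statement mentions $H$, and both are first-order. Hence they hold over $\FF$. Apply (a) to the generators $\bm\theta$ of $\FF$ to get $\bm X=(1,\pi_{\bm\theta},\bm y)$. Then apply (b) at the point $\bm\theta$ with $\gamma=\theta_0^4/\|\bm X\|_1$ to get $\bm B$ and $\bm B'$.

Let $\bm w>\bm0$ be real. The maps $\bm M,\bm M'$ have real coefficients, and $\varphi_{\bm w}$ sends the coefficients of $\Lambda_{\bm\theta}$ to those of $\Lambda_{\bm\theta\bm w}$, where $\bm\theta\bm w$ is the coordinatewise product. Apply $\varphi_{\bm w}$ to the coefficient bounds in (b), and evaluate the resulting functional at the unchanged vector $\bm X$. This gives
\[
\big|\Lambda_{\bm\theta\bm w}(\bm X)-\tr(\varphi_{\bm w}(\bm B)\bm M(\bm X))-\tr(\varphi_{\bm w}(\bm B')\bm M'(\bm X))\big|\le\theta_0^4\,\varphi_{\bm w}(\gamma)/\gamma.
\]
Here $\varphi_{\bm w}(\gamma)/\gamma$ is finite, and direct substitution shows that $\theta_0^{-3}\Lambda_{\bm\theta\bm w}(\bm X)-f(\bm w)$ is infinitesimal. Write $\bm B=\sum_j\bm v_j\bm v_j^\top$ and $\theta_0^{-3}\bm M'(\bm X)=\sum_j\bm u_j\bm u_j^\top$ with non-negative vectors over $\FF$. Up to an infinitesimal, $f(\bm w)$ equals
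\[
\sum_j\varphi_{\bm w}(\bm v_j)^\top\big(\theta_0^{-3}\bm M(\bm X)\big)\varphi_{\bm w}(\bm v_j)+\sum_j\bm u_j^\top\varphi_{\bm w}(\bm B')\bm u_j.
\]
All summands are non-negative and therefore finite. Lemma~\ref{lem:limit} applies to those in the first sum. Applying $\varphi_{1/\bm w}$ to a summand of the second sum gives $\varphi_{1/\bm w}(\bm u_j)^\top\bm B'\varphi_{1/\bm w}(\bm u_j)$ and preserves the standard part, so the lemma applies with $1/\bm w$ in place of $\bm w$. Taking standard parts, we find that $f$ is monomially copositive. This contradicts Lemma~\ref{lem:f}.
\end{proof}

\subsection{A Characterization of the Admissible Wasserstein Balls}

It remains to extract a nearly cubic function from the transport cost. We use the standard facts that a semialgebraic function on $\RR^K$ is analytic on an open dense semialgebraic set, and that such a set has finitely many connected components \cite{BCR}. If a finite convex function is affine on each of these components, then it is the maximum of the corresponding affine functions. For a norm, this means that it is polyhedral.

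\begin{lem}\label{lem:local}
Let $K\ge9$ and $r<\infty$. Assume that the norm is semialgebraic and that $\kappa$ is not piecewise linear-quadratic. Then there exist a polytope $\Xi_0$ on which $\kappa>\beta$, a linear functional $s$ equal to $1$ on $\Xi_0$, a linear map $\Omega$ with $\Omega(\Xi_0)=\mathcal W=[0,\eta]^7$, and a quadratic polynomial $g$ such that
\[
H(\bm w)=\min\{\kappa(\bm\xi)+g(\bm\xi):\bm\xi\in\Xi_0,\ \Omega(\bm\xi)=\bm w\}
\]
is nearly cubic on $\mathcal W$.
\end{lem}

\begin{proof}
We will choose linearly independent vectors $\bm\delta,\bm a,\bm b,\bm a_1,\dots,\bm a_6$ and set
\[
\Xi_0=\Big\{\bm\delta+t\bm a+u\bm b+\sum_{j\in[6]}z_j\bm a_j:(t,\bm z)\in\mathcal W,\ |u|\le\bar u\Big\}.
\]
Extend these vectors to a basis. Let $s$ be the coordinate along $\bm\delta$, and let $\Omega=(t,\bm z)$. The properties by which $\bm\delta$ is selected below are invariant under positive scaling. We may therefore take $\|\bm\delta\|>\epsilon$, so that $\kappa>\beta$ on $\Xi_0$ for small $\eta$ and $\bar u$. Vectors that are not specified are chosen arbitrarily, subject to independence. Let $U\not\ni\bm0$ be an open dense semialgebraic set on which the norm, and hence $\kappa$, is analytic.

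\emph{Case 1: the third derivative of $\kappa$ is non-zero at some $\bm\delta\in U$.} Choose $\bm a$ not parallel to $\bm\delta$ such that $t^3$ has coefficient $1$ in the Taylor expansion of $\kappa(\bm\delta+t\bm a)$. Take $\bar u=0$, and let $-g$ be the part of degree at most two of this expansion. Then $H$ is analytic and $H(t,\bm0)=t^3+\mathcal O(t^4)$.

\emph{Case 2: $\kappa$ is a quadratic polynomial on each component of $U$.} By Euler's identity these polynomials are homogeneous of degree $r$, so $r\in\{1,2\}$. If $r=1$, the norm is polyhedral, which is excluded. Thus $r=2$, and by continuity $\kappa$ agrees at every point with one of finitely many distinct quadratic forms $\kappa_i$.

Consider the non-zero differences $\kappa_i-\kappa_j$. If a difference has rank at most two, its zeros lie in a union of two hyperplanes. Otherwise it is irreducible, and its critical points lie in a hyperplane. All these hyperplanes divide $\RR^K$ into finitely many open polyhedral cells, and on some cell $O$ the function $\kappa$ is not a single polynomial. Delete from $O$ the common zeros of any two non-proportional irreducible differences. They form an algebraic set of codimension at least two, so the remainder is connected and dense in $O$. It must therefore contain a point $\bm\delta$ near which $\kappa$ is not a polynomial.

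Some difference vanishes at $\bm\delta$, since otherwise $\kappa$ would equal a single $\kappa_i$ nearby. All differences that vanish there are proportional, have rank at least three, and have non-zero gradient at $\bm\delta$. Their zero set divides a suitable neighborhood of $\bm\delta$ into two connected sides, on which no two forms agree. So $\kappa$ equals one form $\kappa_i$ on one side and another form $\kappa_j$ on the other. The form $d=(\kappa_i-\kappa_j)/2$ vanishes at $\bm\delta$ and has opposite signs on the two sides. Near $\bm\delta$ we thus have $\kappa=(\kappa_i+\kappa_j)/2\pm|d|$, and convexity forces the plus sign.

Since $d$ has rank at least three, it does not vanish on the hyperplane orthogonal to $\nabla d(\bm\delta)$. Choose $\bm a$ in this hyperplane with $d(\bm a)\ne0$, and choose $\bm b$ with $\nabla d(\bm\delta)^\top\bm b=-d(\bm a)$. The hyperplane contains $\bm\delta$ because $d(\bm\delta)=0$, and it follows that $\bm\delta,\bm a,\bm b$ are independent. We have
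\[
d(\bm\delta+t\bm a+u\bm b)=d(\bm a)(t^2-u)+\mathcal O(|tu|+u^2).
\]
By the implicit function theorem, the equation $d=0$ reads $u=\psi(t,\bm z)$ locally, with $\psi$ analytic and $\psi(t,\bm0)=t^2+\mathcal O(t^3)$. For suitable $\bar u,\mu>0$ and all small $\eta$, we have $|\psi|\le\bar u$ and $|d|\ge\mu|u-\psi|$ on $\Xi_0$. Take $g=tu-(\kappa_i+\kappa_j)/2$ and $\eta\le\mu$. Then $\kappa+g=|d|+tu$ is minimized at $u=\psi$. Hence $H=t\psi(t,\bm z)$, which is nearly cubic for small $\eta$.
\end{proof}

We can now prove the main theorem.

\begin{thm}[Characterization]\label{thm:main}
Fix $K\ge9$, a norm on $\RR^K$, an order $r\in[1,\infty]$ and a radius $\epsilon>0$. The following statements are equivalent.
\begin{enumerate}[(i)]
\item The transport cost $\kappa$ is piecewise linear-quadratic.
\item For every instance of \eqref{eq:DRO}, the function $\ZZ$ has a conic reformulation by copositive constraints.
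\item For every instance with one sample, a polytope $\Xi\subseteq\RR^K_+$, and complete and sufficiently expensive recourse, the function $\ZZ$ has a conic reformulation.
\end{enumerate}
If they hold, then \eqref{eq:COP} is a reformulation whose size is polynomial in the dimensions of the instance and of the description \eqref{eq:description}.
\end{thm}

\begin{proof}
Theorem~\ref{thm:exact} shows that (i) implies (ii) and the last claim, and (ii) implies (iii). Assume that (iii) holds and (i) fails.

\emph{Step 1: quadratic recourse functions.} Let the here-and-now decision be $(\bm X,\bm x',x_0)\in\RR^{K\times K}\times\RR^K\times\RR$. For $\bm\xi\ge\bm0$, the recourse problem
\[
\min\{\bm\xi^\top\bm y+y_0:\bm y\ge\bm X\bm\xi+\bm x',\ y_0\ge x_0\}=\bm\xi^\top\bm X\bm\xi+\bm\xi^\top\bm x'+x_0
\]
has complete and sufficiently expensive recourse. Any polytope can be translated into $\RR^K_+$ together with its sample, and this changes the coefficients of quadratic polynomials by a linear bijection. So for every polytope $\Xi$ containing the single sample $\bm0$, the function $\ZZ(\chi)=\sup_{\PP\in\mathcal B}\EE_\PP[\chi]$ on quadratic polynomials $\chi$ has a conic reformulation $\mathcal E$.

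If $\Xi$ contains the $\epsilon$-ball and $\chi(\bm\xi)=\bm\xi^\top\bm x'$, then $\ZZ(\chi)$ is $\epsilon$ times the dual norm of $\bm x'$. Indeed, $\EE_\PP\|\tilde{\bm\xi}\|\le\epsilon$ on $\mathcal B$, and a Dirac distribution attains the resulting bound. Functions with conic reformulations are semialgebraic by the Tarski--Seidenberg principle. Hence the dual norm is semialgebraic, and so is the norm.

We will construct a polytope $\Xi\ni\bm0$, a nearly cubic $H$ and an affine map $\pi\mapsto\chi_\pi$ such that
\begin{equation}\label{eq:goal}
\pi+H>0\text{ on }\mathcal W\ \Longrightarrow\ \ZZ(\chi_\pi)<\beta,\qquad\quad
\ZZ(\chi_\pi)\le\beta\ \Longrightarrow\ \pi+H\ge0\text{ on }\mathcal W.
\end{equation}
The conic representable set $\{\pi:\exists v\le\beta\text{ with }(\chi_\pi,v)\in\mathcal E\}$ then contradicts Proposition~\ref{prop:sandwich}.

\emph{Step 2: the case $r<\infty$.} Take the objects of Lemma~\ref{lem:local}, and let $\Xi$ be the convex hull of $\Xi_0\cup\{\bm0\}$. Let $G_\pi$ be the homogeneous quadratic form that agrees with $\pi\circ\Omega+g$ on the hyperplane $\{s=1\}$. It depends affinely on $\pi$. Put $\rho=r\max_{\Xi_0}\kappa$ and $\chi_\pi=-G_\pi-\rho s(1-s)$.

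If $\pi+H>0$ on $\mathcal W$, then $G_\pi+\kappa>0$ on the compact set $\Xi_0$. So $G_\pi+\gamma\kappa\ge0$ on $\Xi_0$ for some $\gamma\in(0,1)$. Every $\bm\xi\in\Xi$ equals $s\bm\xi'$ with $s\in[0,1]$ and $\bm\xi'\in\Xi_0$, and
\[
\gamma\kappa(\bm\xi)-\chi_\pi(\bm\xi)\ge\gamma(s^r-s^2)\kappa(\bm\xi')+\rho s(1-s)\ge0,
\]
because $s^2-s^r\le s(1-s^r)\le rs(1-s)$. Taking expectations gives $\ZZ(\chi_\pi)\le\gamma\beta<\beta$.

Conversely, let $\ZZ(\chi_\pi)\le\beta$ and $\bm\xi\in\Xi_0$. Moving the mass $\beta/\kappa(\bm\xi)<1$ from $\bm0$ to $\bm\xi$ gives a distribution in $\mathcal B$. Since $\chi_\pi(\bm0)=0$, we obtain $-G_\pi(\bm\xi)\beta/\kappa(\bm\xi)\le\beta$. Thus $G_\pi+\kappa\ge0$ on $\Xi_0$, which proves \eqref{eq:goal}.

\emph{Step 3: the case $r=\infty$.} The norm is not polyhedral. So it is analytic with non-zero Hessian at some point $\bm\delta$, which we scale to $\|\bm\delta\|=\epsilon$. The Hessian is positive semidefinite and annihilates $\bm\delta$. Hence there is a vector $\bm a$ orthogonal to the gradient with $\|\bm\delta+t\bm a\|=\epsilon(1+t^2)+\mathcal O(t^3)$. Choose $\bm a_1,\dots,\bm a_6$ so that all eight vectors are independent, and let
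\[
\Xi=\Big\{(1-u)\bm\delta+t\bm a+\sum_{j\in[6]}z_j\bm a_j:(t,\bm z)\in\mathcal W,\ |u|\le1\Big\}\ni\bm0.
\]
By the implicit function theorem, the sphere $\|\bm\xi\|=\epsilon$ is given near $\bm\delta$ by $u=\psi(t,\bm z)$, with $\psi$ analytic and $\psi(t,\bm0)=t^2+\mathcal O(t^3)$. For small $\eta$, the norm is a convex function of $u$ that has negative derivative at $u=\psi$ and is at most $\epsilon$ at $u=1$. So a point of $\Xi$ lies in the $\epsilon$-ball if and only if $u\ge\psi(t,\bm z)$. With $\chi_\pi=-\pi(t,\bm z)-tu$ and $H=t\psi$, we get $\ZZ(\chi_\pi)=-\min_{\mathcal W}(\pi+H)$. As $\beta=0$, this proves \eqref{eq:goal}.
\end{proof}

\begin{coro}[$p$-Norms]\label{cor:pnorm}
Let $K\ge9$. If $r\notin\{1,2,\infty\}$, then the statements of Theorem~\ref{thm:main} fail for every norm. For the $p$-norm with $p\in[1,\infty]$, they hold if and only if $r=p=2$, or $r\in\{1,2,\infty\}$ and $p\in\{1,\infty\}$.
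\end{coro}

\begin{proof}
The seven listed costs are piecewise linear-quadratic. Conversely, if $\kappa$ is piecewise linear-quadratic and $r<\infty$, then Euler's identity on a full-dimensional piece shows that $r\in\{1,2\}$ and that $\kappa$ is a form of degree $r$ on that piece. Now let $1<p<\infty$. By analyticity and symmetry, $\kappa$ is then a form of degree $r$ on all of $\RR^K_+$. So $(1+t^p)^{r/p}=1+\frac rpt^p+o(t^p)$ is a polynomial of degree at most $r\le2$ in $t\ge0$, which forces $p=r=2$. For $r=\infty$, the strictly convex ball of the $p$-norm is not a finite union of polyhedra.
\end{proof}

\begin{coro}[Random Recourse]\label{cor:random}
Let $K\ge7$, and allow one entry of $\bm W$ to depend linearly on $\bm\xi$. For every norm, order and radius there is an instance with bounded support and finite recourse function for which $\ZZ$ has no conic reformulation.
\end{coro}

\begin{proof}
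Let $\bm0$ be the only sample, and let $\Xi=[0,\eta]^K$ lie in the $\epsilon$-ball, so that $\mathcal B$ contains all distributions on $\Xi$. Call the first seven coordinates $(t,\bm z)$. To the recourse problem of Step~1 above, add the independent problem $\min\{-ty'_2:y'_1\le t,\ y'_2\le ty'_1\}=-t^3$. Then $\ZZ(-\pi)=-\min_{\mathcal W}(\pi+t^3)$, and Proposition~\ref{prop:sandwich} applies with $H=t^3$.
\end{proof}

\begin{rem}[Scope]
The impossibility part of Theorem~\ref{thm:main} concerns exact reformulations over the standard cones. It does not exclude approximations, or copositivity with respect to non-polyhedral cones. Its instances have uncertainty in both the objective and the constraints. We leave open which further costs admit reformulations of polynomial size when $\bm Q=\bm0$, and we have not tried to minimize the dimension nine or the exponent four in Lemma~\ref{lem:lift}.
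\end{rem}

\appendix
\section{Proof of Theorem~\ref{thm:dual}}

\begin{proof}
Integrating \eqref{eq:semi} shows that $\ZZ(\bm x)\le\beta\lambda+\frac1I\sum_is_i$ for every feasible $(\lambda,\bm s)$. It remains to find a feasible pair with objective value at most $\ZZ(\bm x)$ when $\ZZ(\bm x)<\infty$.

If $r=\infty$, take $\lambda=0$ and $s_i=\sup_{\Xi_i}Z(\bm x,\cdot)$. Each $s_i$ exceeds $-\infty$ because $\xih_i\in\Xi_i$. Choosing Dirac distributions $\PP_i$ shows that $\frac1I\sum_is_i\le\ZZ(\bm x)$.

Let $r<\infty$. Then $Z(\bm x,\cdot)<\infty$ on $\Xi$, since a small mass can be moved from a sample to any point of $\Xi$. For $b\ge0$, let $V(b)$ be the worst-case expectation with budget $b$ in place of $\beta$, where the $\PP_i$ are restricted to finitely supported distributions on the set where $Z(\bm x,\cdot)$ is finite. The function $V$ is concave and non-decreasing, with $V(0)>-\infty$ and $V(\beta)\le\ZZ(\bm x)$. It is therefore finite on $\RR_+$ and has a supergradient $\lambda\ge0$ at $\beta>0$. Applying the supergradient inequality to Dirac distributions gives
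\[
\frac1I\sum_{i\in[I]}\big(Z(\bm x,\bm\xi_i)-\lambda\kappa(\bm\xi_i-\xih_i)\big)\le V(\beta)-\lambda\beta\qquad\forall\bm\xi_1,\dots,\bm\xi_I\in\Xi.
\]
Hence the numbers $s_i=\sup_{\bm\xi\in\Xi}\{Z(\bm x,\bm\xi)-\lambda\kappa(\bm\xi-\xih_i)\}\ge Z(\bm x,\xih_i)$ are finite. They satisfy \eqref{eq:semi}, and $\beta\lambda+\frac1I\sum_is_i\le\ZZ(\bm x)$.
\end{proof}

\end{document}
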